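# A SECOND DERIVATIVE ℓ₁-PENALTY METHOD: GLOBAL CONVERGENCE TO SECOND-ORDER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second derivative SQP method of Gould and Robinson minimizes the ℓ₁-penalty function without solving nonconvex quadratic programs globally, but it guarantees only a first-order critical limit point. We give a method, based on exact second derivatives, convex subproblems, and eigenvalue computations, that reaches second-order points. If the problem functions are twice continuously differentiable and the iterates are bounded, then every limit point of a subsequence identified by the method is first-order critical and has a multiplier satisfying Arutyunov's second-order index condition. Neither a constraint qualification nor strict complementarity is assumed. When the active gradients are linearly independent, the condition says that the Hessian of the Lagrangian is positive semidefinite on their null space. If the second derivatives are also Lipschitz continuous, then continuous first- and second-order criticality measures fall below $\epsilon_1$ and $\epsilon_2$ within $O(\max(\epsilon_1^{-3/2},\epsilon_2^{-3}))$ iterations. This bound has no explicit dependence on the numbers $n$ and $m$ of variables and constraints. Each iteration solves $O((n+m)^2)$ convex problems inexactly.

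**Key words.** nonlinear programming, ℓ₁-penalty function, second-order necessary conditions, degenerate constraints, worst-case complexity

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C30, 90C55, 90C60

## 1. Introduction

This paper is concerned with the problem

$$(\ell_1\text{-}\sigma)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1 .$$

Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, with $m\ge1$, are twice continuously differentiable, $\sigma>0$ is fixed, and $[v]^-=\min(0,v)$ componentwise. The function $\phi$ is the usual exact penalty function for

$$(\text{NP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0 .$$

Penalized equality constraints fit the same form, since $|t|=t+2|[t]^-|$.

Gould and Robinson [10] proposed a sequential quadratic programming (SQP) method for (ℓ₁-σ) that may use exact second derivatives and never needs the global solution of a nonconvex inequality-constrained quadratic program. They proved [10, Theorem 4.3] that if the iterates and the model Hessians are bounded, then some iterate or some limit point is first-order critical. That point may be a saddle point, and no rate is given. We ask for second-order information and a rate, while keeping the subproblems tractable and making no regularity assumption on the constraints.

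One must first decide which second-order condition to ask for. Nonnegative curvature on the whole critical cone is NP-hard to verify [16]. Nonnegative curvature on the null space of the active gradients is easy to verify, but at a degenerate minimizer it may fail for every multiplier [2, 3]. For example, take $\sigma=1$, $c(x)=(x_1^2-x_2^2,\,2x_1x_2)$, and $f=\frac12(c_1+c_2)-\frac14\|x\|^2$. Then $\phi(x)\ge\frac14\|x\|^2$, so the origin is a strict minimizer. Yet the constraint gradients vanish there, and the Hessian of the Lagrangian always has trace $-1$.

Arutyunov [3] found a condition that survives degeneracy. At a minimizer there is a multiplier for which the number of negative eigenvalues of the reduced Hessian is at most the rank deficiency of the active gradients. This is the condition that our method attains.

For unconstrained problems, cubic regularization [17] brings the gradient below $\epsilon_1$ and the negative curvature below $\epsilon_2$ in $O(\max(\epsilon_1^{-3/2},\epsilon_2^{-3}))$ iterations. Comparable bounds hold for linear constraints and bounds, with a scaled curvature condition [13, 18]. Dimou and O'Neill [7] obtain these orders for nonlinear equality constraints whose gradients are linearly independent. For nonlinear inequalities, the feasible-point framework [19] transfers unconstrained rates by means of linear solves with the Jacobian of selected constraints. Without a constraint qualification, Hinder and Ye [14] find an $\epsilon$-approximate Fritz John point from a strictly feasible start with $O(\epsilon^{-7/4})$ trust-region subproblems, the tolerance in their second-order test being held fixed. Asymptotic second-order results under weak constraint qualifications are given in [1].

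For composite functions such as $\phi$, Cartis, Gould, and Toint prove an $O(\epsilon_1^{-2})$ first-order bound with convex subproblems [5]. With second-order models they obtain $O(\epsilon_1^{-3/2})$ evaluations for first-order points and $O(\max(\epsilon_1^{-3},\epsilon_2^{-3}))$ evaluations for second-order points [6]. Their second-order measure differs from ours and is defined by a nonconvex global minimization. The cost of their steps is not bounded.

We show that the unconstrained bound $O(\max(\epsilon_1^{-3/2},\epsilon_2^{-3}))$ holds for (ℓ₁-σ), with tractable iterations, when the second derivatives are Lipschitz continuous and the iterates are bounded. The constraints may be nonconvex and degenerate. Without Lipschitz continuity we still obtain second-order limit points. These results concern a new algorithm, in which the step of [10] may be tried first at every iteration, but convergence is driven by other steps.

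There are two main ingredients. The first is a single eigenvalue that measures the violation of Arutyunov's condition continuously. The second is a merit function that contains the nuclear norm of the matrix from which this eigenvalue is taken. We also use familiar devices: logarithmic smoothing, reuse of one Hessian for many steps [8], and adaptation to an unknown Hölder exponent [11]. The principle that a Newton system either has a small residual or supplies a descent direction appears in [15].

Section 2 constructs the steps, and section 3 assembles them into an algorithm. Section 4 contains the convergence theorem, and section 5 discusses its limits.

**General notation and consequences.** Replacing $c$ by $\sigma c$ leaves $\phi$ unchanged, so *we take $\sigma=1$ from now on*. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{trace}(A^TB)$. Thus $\|A\|_*=\max_{\|U\|\le1}\langle U,A\rangle$. The $j$th smallest eigenvalue of a symmetric matrix is $\lambda_j(\cdot)$. The *index* of such a matrix on a subspace is the number of negative eigenvalues of its restriction to that subspace. The vector of ones is $e$.

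Let $g(x)$ be the gradient of $f$, let $J(x)$ be the Jacobian of $c$, and let $C(x)=\operatorname{diag}(c(x))$. Set $\mathcal L(x,y)=f(x)-y^Tc(x)$ and $\mathcal Y=[0,1]^m$. Then $\phi(x)=\max_{y\in\mathcal Y}\mathcal L(x,y)$, and the complementarity gap is

$$\Gamma(x,y)=\phi(x)-\mathcal L(x,y)=\sum_{i=1}^m\gamma(c_i(x),y_i),\qquad \gamma(t,y_i)=\max\big(y_it,\,(y_i-1)t\big).$$

For $y_i\in[0,1]$, the function $\gamma(\cdot,y_i)$ is nonnegative, positively homogeneous, and 1-Lipschitz.

Put $N=n+2m\ge3$, and partition vectors in $\mathbb R^N$ as $q=(q_1,q_2,q_3)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$. Define

$$K(x,y)=\begin{pmatrix}\nabla_{xx}\mathcal L(x,y)&0&J(x)^T\\0&0&C(x)\\J(x)&C(x)&0\end{pmatrix}.$$

Our criticality measures, for $y\in\mathcal Y$, are

$$\chi_1(x,y)=\|\nabla_x\mathcal L(x,y)\|+\Gamma(x,y),\qquad \chi_2(x,y)=\max\big(0,-\lambda_{m+1}(K(x,y))\big).\tag{1.1}$$

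The measure used in [10] is

$$\Delta^{\rm L}_{\max}(x,1)=\phi(x)-\min_{\|s\|_\infty\le1}\big\{f(x)+g(x)^Ts+\|[c(x)+J(x)s]^-\|_1\big\},$$

which vanishes exactly at the first-order critical points of $\phi$.

**LEMMA 1.1.** *Let $y\in\mathcal Y$ and $\mathcal A=\{i:c_i(x)=0\}$, and let $J_{\mathcal A}$ consist of the rows of $J(x)$ indexed by $\mathcal A$. Then*

(i) *$\chi_1$ and $\chi_2$ are continuous, and a symmetric perturbation $E$ of $K$ changes $\chi_2$ by at most $\|E\|$;*

(ii) *$\Delta^{\rm L}_{\max}(x,1)\le\sqrt n\,\chi_1(x,y)$;*

(iii) *$\chi_2(x,y)=0$ if and only if*

$$\text{the index of }\nabla_{xx}\mathcal L(x,y)\text{ on }\operatorname{null}(J_{\mathcal A})\text{ is at most }|\mathcal A|-\operatorname{rank}(J_{\mathcal A}).\tag{1.2}$$

*Proof.* Part (i) follows from Weyl's inequality. For (ii), the expression in braces above is at least $\mathcal L(x,y)+\nabla_x\mathcal L(x,y)^Ts$, and $\|s\|\le\sqrt n$.

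For (iii), let $A=[\,J\ \ C\,]$ and $W=\operatorname{diag}(\nabla_{xx}\mathcal L,0)$. The number of negative eigenvalues of $K$ equals $\operatorname{rank}(A)$ plus the index of $W$ on $\operatorname{null}(A)$. This is the inertia formula of [9] when $A$ has full row rank, and an orthogonal transformation of the rows of $A$ reduces the general case to that one. Now $\operatorname{rank}(A)=m-|\mathcal A|+\operatorname{rank}(J_{\mathcal A})$. The map $(q_1,q_2)\mapsto q_1$ takes $\operatorname{null}(A)$ onto $\operatorname{null}(J_{\mathcal A})$, and the quadratic form of $W$ depends only on $q_1$. Hence the index of $W$ on $\operatorname{null}(A)$ is the index in (1.2). So $K$ has at most $m$ negative eigenvalues exactly when (1.2) holds. ∎

For well-conditioned constraints, a small value of $\chi_2$ gives a scaled curvature condition of the kind used in [13, 18].

**COROLLARY 1.2.** *Suppose that the $m$ singular values of $[\,J(x)\ \ C(x)\,]$ are at least $\varrho>0$, that $\|\nabla_{xx}\mathcal L(x,y)\|\le h$, and that $\chi_2(x,y)\le\epsilon$, where $\epsilon>0$ and $2\epsilon(h+\epsilon)\le\varrho^2$. Then, for all $p\in\operatorname{null}(J_{\mathcal A})$,*

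$$p^T\nabla_{xx}\mathcal L(x,y)p\ge-\epsilon\Big(1+\frac{2h^2}{\varrho^2}\Big)\Big(\|p\|^2+\sum_{i\notin\mathcal A}\frac{(\nabla c_i(x)^Tp)^2}{c_i(x)^2}\Big).$$

*Proof.* Keep $A$ and $W$ from the previous proof. The matrix $K+\epsilon I$ has at most $m$ negative eigenvalues, and so does its Schur complement $Z=W+\epsilon I-A^TA/\epsilon$. Let $v\in\operatorname{null}(A)$ be a unit vector and $a=-v^T(W+\epsilon I)v$. For $w\in\operatorname{range}(A^T)$,

$$(\alpha v+w)^TZ(\alpha v+w)\le-a\alpha^2+2h|\alpha|\|w\|-\frac{\varrho^2}{2\epsilon}\|w\|^2 .$$

If $a>2\epsilon h^2/\varrho^2$, then $Z$ is negative definite on a subspace of dimension $m+1$, which is impossible. Apply the resulting bound on $a$ to the normalization of $(p,t)$, where $t_i=-\nabla c_i^Tp/c_i$ for $i\notin\mathcal A$ and $t_i=0$ otherwise. ∎

## 2. Step computation

Throughout this section we fix a point $x$, a tolerance $\tau\in(0,1]$, and a trust-region radius $\Delta\in(0,\frac1{32}]$. The full step is a sum of short steps of three kinds: descent steps $s^{\rm D}$, curvature steps $s^{\rm C}$, and at most one Newton step $s^{\rm N}$. All are computed from the quadratic models

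$$\begin{aligned}\tilde f(s)&=f(x)+g(x)^Ts+\tfrac12s^T\nabla_{xx}f(x)s+\frac{4\tau}{\Delta}\|s\|^2,\\ \tilde c_i(s)&=c_i(x)+\nabla c_i(x)^Ts+\tfrac12s^T\nabla_{xx}c_i(x)s .\end{aligned}\tag{2.1}$$

A tilde marks any quantity of section 1 formed from $(\tilde f,\tilde c)$. We write $\tilde H(y)$ for the Hessian of $\tilde{\mathcal L}(\cdot,y)$, and we set

$$r=\Delta/N,\qquad\eta=\tau/N,\qquad\delta=\eta r,\qquad\mu=32\eta,\qquad\beta=5\eta/r .\tag{2.2}$$

Each short step has length at most $r\le\frac1{96}$ and starts from a point $s$ with $\|s\|<\Delta/2$. It therefore ends within the trust region.

The steps are always defined. The estimates for them require a number $\kappa$, not known to the algorithm, such that

$$\|\nabla c_i(x)\|+\|\nabla_{xx}c_i(x)\|\le\kappa\ \text{ for all }i\qquad\text{and}\qquad\kappa\Delta^2\le\tau/10 .\tag{2.3}$$

This condition implies that $N\kappa r^2\le\eta/10$ and that $\|\nabla\tilde c_i\|\le\kappa$ throughout the trust region.

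### 2.1. The merit function

A step of length $r$ departs from the linearized constraints by $O(r^2)$, whereas the decrease we seek may be only of order $r^3$. A second-order correction could remove this error if the Jacobian were well conditioned. We absorb it instead in a nuclear norm, using the following facts.

**LEMMA 2.1.** *Let $M\in\mathbb R^{N\times N}$ be symmetric.*

(i) *If $U=[\,U_0\ \ u\,]\in\mathbb R^{N\times(N+1)}$ and $\|U\|\le1$, then $\langle U_0,M\rangle+\frac12u^TMu\le\|M\|_*$.*

(ii) *For every $a\in\mathbb R^N$, $\ \|[\,M\ \ a\,]\|_*-\|M\|_*\ge\min_{\|z\|\le1}\|a+Mz\|$.*

(iii) *If $S$ is symmetric, $\|S\|\le1$, and $S$ has at most $m$ nonpositive eigenvalues, then $\|M\|_*-\langle S,M\rangle\ge-\lambda_{m+1}(M)$.*

*Proof.* Write $M=\sum_j\lambda_jv_jv_j^T$ with orthonormal $v_j$.

(i) Since $\|U_0^Tv_j\|^2+(u^Tv_j)^2\le1$, we have $|v_j^TU_0v_j|\le1-\frac12(u^Tv_j)^2$. The left-hand side equals $\sum_j\lambda_j\big(v_j^TU_0v_j+\frac12(u^Tv_j)^2\big)$, and is therefore at most $\sum_j|\lambda_j|$.

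(ii) By the minimax theorem, the right-hand side equals $\max_{\|u\|\le1}(u^Ta-\|Mu\|)$. By homogeneity there is a maximizer with $u=0$ or $\|u\|=1$. Let $T$ be symmetric and orthogonal with $\langle T,M\rangle=\|M\|_*$, and let $U=[\,(I-uu^T)T\ \ u\,]$. Then $UU^T=I$, and so

$$\|[\,M\ \ a\,]\|_*\ge\langle U,[\,M\ \ a\,]\rangle=\|M\|_*-u^TMTu+u^Ta\ge\|M\|_*-\|Mu\|+u^Ta .$$

(iii) We may assume that $\lambda_{m+1}<0$. The span of $v_1,\dots,v_{m+1}$ contains a unit vector $p$ from the positive eigenspace of $S$, because that eigenspace has codimension at most $m$. Split $M=M_+-M_-$ into its positive and negative parts. Then $M_-\succeq|\lambda_{m+1}|pp^T$, and

$$\|M\|_*-\langle S,M\rangle=\langle I-S,M_+\rangle+\langle I+S,M_-\rangle\ge|\lambda_{m+1}|\,p^T(I+S)p\ge|\lambda_{m+1}|.\qquad∎$$

For $y\in(0,1)^m$, let $M(s,y)=\tilde K(s,y)+\beta I$ and $b(y)=\mu\sum_i\log\big(y_i(1-y_i)\big)$. The model merit function $\Theta$ is defined by

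$$\Psi(s,y)=\tilde{\mathcal L}(s,y)+b(y)-r^2\|M(s,y)\|_*,\qquad\Theta(s)=\max_{y\in(0,1)^m}\Psi(s,y).\tag{2.4}$$

Since $M$ is affine in $y$, the function $\Psi(s,\cdot)$ is concave.

Suppose that (2.3) holds. Since $\|\nabla_{xx}c_i(x)\|_*\le n\kappa$, we have

$$r^2\|M(s,y)-M(s,y')\|_*\le\tfrac{\eta}{10}\|y-y'\|_1 .\tag{2.5}$$

A step of length at most $r$ changes each row of $[\,\tilde J\ \ \tilde C\,]$ by at most $2\kappa r$ in norm. It therefore changes $r^2\|M\|_*$ by at most $4m\kappa r^3\le\delta/5$.

For $q\in\mathbb R^N$, put $\ell(q)=\tilde J(s)q_1+\tilde C(s)q_2$, so that $q^TMq=q_1^T\tilde Hq_1+2q_3^T\ell(q)+\beta\|q\|^2$. As $\tilde{\mathcal L}(\cdot,y)$ is quadratic, for all $\|q\|\le r$ and $y\in(0,1)^m$ we obtain

$$\Psi(s+q_1,y)\le\Psi(s,y)+\nabla_s\tilde{\mathcal L}(s,y)^Tq_1+\tfrac12q^TM(s,y)q-q_3^T\ell(q)-\tfrac12\beta\|q\|^2+\tfrac15\delta .\tag{2.6}$$

At the current $s$ we solve two convex–concave saddle-point problems to accuracy $\delta$. The first uses

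$$\Lambda_1(y,S)=\tilde{\mathcal L}(s,y)+b(y)-r^2\langle S,M(s,y)\rangle,\qquad S=S^T,\quad\|S\|\le1,$$

whose minimum over $S$ is $\Psi(s,y)$. We find $y^0$ and $S$ with $\max_y\Lambda_1(y,S)\le\Psi(s,y^0)+\delta$, and we put $\hat\Theta=\Psi(s,y^0)$. Thus

$$\Theta(s)-\delta\le\hat\Theta\le\Theta(s)\qquad\text{and}\qquad\max_y\Lambda_1(y,S)\le\Theta(s)+\delta .\tag{2.7}$$

The second problem borders $M$ with a column. For $\xi\in\mathbb R^m$ with $\|\xi\|\le r$, and $U\in\mathbb R^{N\times(N+1)}$ with $\|U\|\le1$, let

$$\begin{aligned}G(y,\xi)&=\big(\nabla_s\tilde{\mathcal L}(s,y)+\tilde J(s)^T\xi,\ \ \tilde C(s)\xi,\ \ 0\big)\in\mathbb R^N,\\ \Lambda_2(y,\xi,U)&=\tilde{\mathcal L}(s,y)+b(y)-r^2\big\langle U,[\,M(s,y)\ \ G(y,\xi)/r\,]\big\rangle .\end{aligned}$$

We find $\bar y$, $\bar\xi$, and $U=[\,U_0\ \ u\,]$ such that

$$\max_{y,\xi}\Lambda_2(y,\xi,U)\le V+\delta,\quad\text{where}\quad V=\tilde{\mathcal L}(s,\bar y)+b(\bar y)-r^2\big\|[\,M(s,\bar y)\ \ G(\bar y,\bar\xi)/r\,]\big\|_* .\tag{2.8}$$

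Both computations are tractable. By the minimax theorem, it suffices in each case to solve one concave maximization and one convex minimization to accuracy $\delta/2$. Values and subgradients come from a singular value decomposition or are available in closed form. The barrier $b$ keeps the maximizers a computable distance from the boundary of $\mathcal Y$. The ellipsoid method [12] therefore needs a number of such evaluations that is polynomial in $N$ and in the logarithms of $1/(\tau\Delta)$ and of the size of the coefficients in (2.1).

### 2.2. The descent step $s^{\rm D}$

If

$$V\le\hat\Theta-2\delta,\tag{2.9}$$

then we take the descent step $s^{\rm D}=-ru_1$, where $u$ is the last column of $U$ in (2.8).

**LEMMA 2.2.** *If (2.3) and (2.9) hold, then $\Theta(s+s^{\rm D})\le\Theta(s)-\frac45\delta$.*

*Proof.* Let $q=-ru$, so that $\|q\|\le r$, and fix any $y\in(0,1)^m$. Lemma 2.1(i) gives $\frac12q^TMq-r^2\|M\|_*\le-r^2\langle U_0,M\rangle$. Also,

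$$\nabla_s\tilde{\mathcal L}(s,y)^Tq_1-q_3^T\ell(q)=G(y,-q_3)^Tq=-r\,u^TG(y,-q_3).$$

Substituting in (2.6), and then using (2.8), (2.9), and (2.7), we find that

$$\Psi(s+s^{\rm D},y)\le\Lambda_2(y,-q_3,U)+\tfrac15\delta\le V+\tfrac65\delta\le\Theta(s)-\tfrac45\delta .$$

Maximizing over $y$ completes the proof. ∎

### 2.3. The curvature step $s^{\rm C}$

Suppose that (2.9) fails and that the matrix $S$ in (2.7) has more than $m$ nonpositive eigenvalues. The span of the corresponding eigenvectors then contains a unit vector $p$ that satisfies the $m$ equations $\ell(p)=0$. Let $\hat y$ maximize $\Lambda_1(\cdot,S)$, and choose the sign of $p$ so that $\nabla_s\tilde{\mathcal L}(s,\hat y)^Tp_1\le0$. The curvature step is $s^{\rm C}=rp_1$.

We take $p$ from the dual matrix $S$, and not from a Hessian, so that one step serves for all multipliers.

**LEMMA 2.3.** *If (2.3) holds, then a curvature step satisfies $\Theta(s+s^{\rm C})\le\Theta(s)-\frac45\delta$.*

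*Proof.* The vector $p$ lies in an invariant subspace on which $-I\preceq S\preceq0$. Hence $\|S+\frac12pp^T\|\le1$, and so $\langle S,M\rangle+\frac12p^TMp\le\|M\|_*$ for every symmetric $M$. Let $q=rp$, for which $\ell(q)=0$ and $\beta\|q\|^2=5\delta$. Then (2.6) gives

$$\Theta(s+s^{\rm C})\le\psi(1)-\tfrac52\delta+\tfrac15\delta,\quad\text{where}\quad\psi(\alpha)=\max_y\big\{\Lambda_1(y,S)+\alpha\nabla_s\tilde{\mathcal L}(s,y)^Tq_1\big\}.\tag{2.10}$$

The maximization is separable. Let $S_{11}$ be the leading $n\times n$ block of $S$. Since $\tilde Jq_1=-\tilde Cq_2$, the function $\psi(\alpha)$ is an affine function of $\alpha$ plus $\sum_i\pi(t_i(\alpha))$, where

$$\pi(t)=\max_{0<w<1}\big\{-wt+\mu\log(w(1-w))\big\},\qquad t_i(\alpha)=(1-\alpha[q_2]_i)\,\tilde c_i(s)-r^2\langle S_{11},\nabla_{xx}c_i(x)\rangle .$$

The maximizer $w$ satisfies $t/\mu=1/w-1/(1-w)$, and $\pi'(t)=-w$. Consequently,

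$$\pi''(t)=\frac1{\mu\big(w^{-2}+(1-w)^{-2}\big)}=\frac1{\mu\big(t^2/\mu^2+2/(w(1-w))\big)}\le\frac{\mu}{t^2+8\mu^2}.$$

For $0\le\alpha\le1$ we have $(1-r)|\tilde c_i(s)|\le|t_i(\alpha)|+\eta/10$. The Cauchy–Schwarz inequality then gives $\tilde c_i(s)^2\le2\big(t_i(\alpha)^2+8\mu^2\big)$. It follows that

$$\psi''(\alpha)=\sum_i\pi''(t_i(\alpha))\,\tilde c_i(s)^2[q_2]_i^2\le2\mu r^2 .$$

Moreover, $\psi'(0)=\nabla_s\tilde{\mathcal L}(s,\hat y)^Tq_1\le0$, and $\psi(0)\le\Theta(s)+\delta$ by (2.7). Since $\mu r^2=32r\delta\le\delta/3$, we conclude that $\psi(1)\le\Theta(s)+\frac43\delta$. The result follows from (2.10). ∎

### 2.4. The Newton step $s^{\rm N}$ and the full step

In the remaining case, (2.9) fails and $S$ has at most $m$ nonpositive eigenvalues. Write $M=M(s,\bar y)$ and $G=G(\bar y,\bar\xi)$. By (2.7),

$$3\delta>\Theta(s)-V=\big(\Theta(s)-\Psi(s,\bar y)\big)+r^2\big(\|[\,M\ \ G/r\,]\|_*-\|M\|_*\big).$$

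Both terms are nonnegative, so Lemma 2.1(ii) yields

$$\Theta(s)-\Psi(s,\bar y)\le3\delta\qquad\text{and}\qquad\min_{\|z\|\le r}\|G+Mz\|\le3\eta .\tag{2.11}$$

We solve this convex least-squares problem inexactly, obtaining $z$ with $\|z\|\le r$ and $\|G+Mz\|\le4\eta$. The Newton step and its multiplier are

$$s^{\rm N}=z_1,\qquad y^{\rm N}=\bar y-v,\qquad\text{where}\quad v=\bar\xi+z_3 .$$

**LEMMA 2.4.** *If (2.3) holds, then $y^{\rm N}\in\mathcal Y$, and*

$$\tilde\chi_1(s+s^{\rm N},y^{\rm N})\le60\tau,\qquad\tilde\chi_2(s+s^{\rm N},y^{\rm N})\le10\tau/\Delta .$$

*Proof.* We first draw two consequences from the near-optimality of $\bar y$ in (2.11). Let $y^\circ\in\{0,1\}^m$ maximize $\tilde{\mathcal L}(s,\cdot)$ over $\mathcal Y$. Moving from $\bar y$ to $(\bar y+y^\circ)/2$ raises $\tilde{\mathcal L}$ by $\frac12\tilde\Gamma(s,\bar y)$ and lowers $b$ by at most $m\mu\log2$. By (2.5), it changes $r^2\|M\|_*$ by at most $m\eta/20$. Therefore

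$$\tilde\Gamma(s,\bar y)\le6\delta+2m\mu\log2+m\eta/10\le45m\eta .\tag{2.12}$$

Next, let $w_i=\min(\bar y_i,1-\bar y_i)$, and suppose that $w_i<\frac14$. Moving $\bar y_i$ a distance $w_i$ toward $\frac12$ multiplies $\bar y_i(1-\bar y_i)$ by $2(1-2w_i)/(1-w_i)\ge\frac43$. Thus (2.5) and (2.11) give

$$w_i|\tilde c_i(s)|\ge\mu\log\tfrac43-\eta/40-3\delta\ge9\eta\qquad\text{whenever }w_i<\tfrac14 .\tag{2.13}$$

Since $\beta\|z\|\le5\eta$, we have $\|G+\tilde K(s,\bar y)z\|\le9\eta$. The three blocks of this vector give

$$\|\nabla_s\tilde{\mathcal L}(s,y^{\rm N})+\tilde H(\bar y)z_1\|\le9\eta,\qquad\|\tilde C(s)v\|\le9\eta,\qquad\|\ell(z)\|\le9\eta .\tag{2.14}$$

If $w_i<\frac14$, then $|v_i|\le w_i$ by (2.13) and (2.14). Otherwise $|v_i|\le2r\le w_i$. Hence $y^{\rm N}\in\mathcal Y$, and $\gamma(t,y_i^{\rm N})\le2\gamma(t,\bar y_i)$ for all $t$.

By the last inequality in (2.14), $\tilde c_i(s+s^{\rm N})$ differs from $(1-[z_2]_i)\tilde c_i(s)$ by at most $9\eta+\frac12\kappa r^2\le10\eta$. Using the properties of $\gamma$, (2.12), and $m\eta\le\tau/2$, we obtain

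$$\tilde\Gamma(s+s^{\rm N},y^{\rm N})\le2\big((1+r)\,45m\eta+10m\eta\big)\le56\tau .$$

Furthermore, $\|\tilde H(y^{\rm N})-\tilde H(\bar y)\|\le\kappa\|v\|_1\le N\kappa r$. The first inequality in (2.14) then shows that

$$\|\nabla_s\tilde{\mathcal L}(s+s^{\rm N},y^{\rm N})\|=\|\nabla_s\tilde{\mathcal L}(s,y^{\rm N})+\tilde H(y^{\rm N})z_1\|\le9\eta+N\kappa r^2\le4\tau .$$

This proves the bound on $\tilde\chi_1$.

Finally, Lemma 2.1(iii), (2.7), and (2.11) give

$$-r^2\lambda_{m+1}(M)\le r^2\big(\|M\|_*-\langle S,M\rangle\big)=\Lambda_1(\bar y,S)-\Psi(s,\bar y)\le4\delta .$$

Hence $\tilde\chi_2(s,\bar y)\le4\eta/r+\beta=9\eta/r$. Passing to $(s+s^{\rm N},y^{\rm N})$ changes $\tilde K$ by at most $N\kappa r+2m\kappa r\le\eta/(5r)$ in norm. Since $\eta/r=\tau/\Delta$, Lemma 1.1(i) completes the proof. ∎

To compute the *full step*, start from $s=0$ and repeatedly add the descent, curvature, or Newton step, whichever applies at the current $s$. Stop as soon as a Newton step has been added, or $\|s\|\ge\Delta/2$, or $N^2$ steps have been added. In the first case the full step is called *terminal*, and it comes with the multiplier $y^{\rm N}$. In every case $\|s\|\le\Delta$.

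**COROLLARY 2.5.** *If (2.3) holds and the full step $s$ is not terminal, then*

$$\Theta(s)-\frac{4\tau}{\Delta}\|s\|^2\le\Theta(0)-\tfrac45\tau\Delta .$$

*Proof.* By Lemmas 2.2 and 2.3, each short step lowers $\Theta$ by at least $\frac45\delta$. If $N^2$ steps were taken, use $N^2\delta=\tau\Delta$. Otherwise $\Theta(s)\le\Theta(0)$ and $(4\tau/\Delta)\|s\|^2\ge\tau\Delta$. ∎

## 3. The algorithm

Let $P(x;\tau,\Delta)$ denote the value $\Theta(0)$ for the models built at $x$, and let $\hat P(x;\tau,\Delta)$ be its computed approximation from (2.7). This is the merit function of the algorithm, and its stored value at $x_k$ is called $P_k$. A step $s_k$ that is not terminal is accepted if

$$\hat P(x_k+s_k;\tau_k,\Delta_k)\le P_k-\tfrac12\tau_k\Delta_k .\tag{3.1}$$

Any step that passes this test will do. One may therefore first try an inexpensive step, such as the SQP step of [10] with arbitrary model Hessians.

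A terminal step, with multiplier $y_k$, is instead tested on the true problem:

$$y_k\in\mathcal Y,\qquad\chi_1(x_k+s_k,y_k)\le100\tau_k,\qquad\chi_2(x_k+s_k,y_k)\le20\tau_k/\Delta_k .\tag{3.2}$$

If (3.2) holds, we output the pair and halve the tolerance. If the full step fails its test, we halve the radius. Either change alters the merit function, and we then resume from the iterate with the least value of $\phi$.

**ALGORITHM 3.1. Computing second-order points of the ℓ₁-penalty function.**

Input: $x_0$. Set $\tau_0\leftarrow1$, $\Delta_0\leftarrow\frac1{32}$, and $P_0\leftarrow\hat P(x_0;\tau_0,\Delta_0)$. For $k=0,1,\dots$ do the following.

1. Optionally, try any step $s_k$, and keep it if it satisfies (3.1). Such a step is not terminal.
2. If no step was kept, compute the full step $s_k$ of section 2.4 for $(x_k,\tau_k,\Delta_k)$.
3. **If** $s_k$ is not terminal and (3.1) holds [*successful*], set $x_{k+1}\leftarrow x_k+s_k$, $\tau_{k+1}\leftarrow\tau_k$, and $\Delta_{k+1}\leftarrow\Delta_k$, and let $P_{k+1}$ be the left-hand side of (3.1).
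4. **Else if** $s_k$ is terminal and (3.2) holds [*certifying*], output $(x_k+s_k,y_k)$, and set $\tau_{k+1}\leftarrow\tau_k/2$ and $\Delta_{k+1}\leftarrow\min(\Delta_k,\sqrt{\tau_{k+1}})$.
5. **Else** [*unsuccessful*], set $\tau_{k+1}\leftarrow\tau_k$ and $\Delta_{k+1}\leftarrow\Delta_k/2$.
6. If the iteration was certifying or unsuccessful, let $x_{k+1}$ minimize $\phi$ over $\{x_0,\dots,x_k\}$, and set $P_{k+1}\leftarrow\hat P(x_{k+1};\tau_{k+1},\Delta_{k+1})$.

Apart from the work of generating the optional step, an iteration evaluates $f$, $c$, and their first two derivatives at no more than two new points. It solves $O(N^2)$ convex problems and symmetric eigenvalue problems. It uses neither a target accuracy nor any problem constant.

## 4. Convergence

The analysis rests on two estimates. The first is that there are constants $\phi_{\rm low}$ and $\kappa\ge1$ such that, for all $k$ and $i$,

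$$\phi(x_k)\ge\phi_{\rm low},\quad\|\nabla_{xx}f(x_k)\|\le\kappa,\quad\|c(x_k)\|_1\le\kappa,\quad\|\nabla c_i(x_k)\|+\|\nabla_{xx}c_i(x_k)\|\le\kappa .\tag{4.1}$$

The second is that there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that

$$\|\nabla_{xx}\mathcal L(x_k+s,y)-\nabla_{xx}\mathcal L(x_k,y)\|\le\omega(\|s\|)\quad\text{for all }k,\ y\in\mathcal Y,\ \|s\|\le1 .\tag{4.2}$$

Both hold whenever the iterates are bounded, because continuous functions are bounded and uniformly continuous on compact sets. We first show that a sufficiently small radius does not produce an unsuccessful iteration.

**LEMMA 4.1.** *Let (4.1) and (4.2) hold. If $\max\big(\kappa\Delta_k^2,\,\Delta_k\omega(\Delta_k)\big)\le\tau_k/10$, then iteration $k$ is successful or certifying.*

*Proof.* We may assume that the full step is computed. Write $s$, $\tau$, $\Delta$, and $\omega$ for $s_k$, $\tau_k$, $\Delta_k$, and $\omega(\Delta_k)$. Condition (2.3) holds at $x_k$. For $y\in\mathcal Y$, the Taylor remainder

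$$E_y(s)=\mathcal L(x_k+s,y)-\tilde{\mathcal L}(s,y)+(4\tau/\Delta)\|s\|^2$$

satisfies $|E_y|\le\frac12\omega\Delta^2$, $\|\nabla E_y\|\le\omega\Delta$, and $\|\nabla^2E_y\|\le\omega$. Every $a$ with $\|a\|_\infty\le1$ can be written as $y'-y$ with $y,y'\in\mathcal Y$, and then $a^T\big(c(x_k+s)-\tilde c(s)\big)=E_y(s)-E_{y'}(s)$. Hence

$$\|c(x_k+s)-\tilde c(s)\|_1\le\omega\Delta^2,\qquad\|J(x_k+s)-\tilde J(s)\|\le2\omega\Delta .$$

Let $K'(y)$ be $K(x_k+s,y)$ with $(8\tau/\Delta)I$ added to its leading block. It follows that

$$\|K'(y)-\tilde K(s,y)\|\le\omega+2\omega\Delta+\omega\Delta^2\le\tfrac32\omega .\tag{4.3}$$

*Case 1. The step is not terminal.* By definition,

$$P(x_k+s;\tau,\Delta)=\max_y\big\{\mathcal L(x_k+s,y)+b(y)-r^2\|K'(y)+\beta I\|_*\big\}.$$

By (4.3), replacing $K'(y)$ with $\tilde K(s,y)$ changes the last term by at most $\frac32r^2N\omega\le\frac12\omega\Delta^2$. The bound on $E_y$ and Corollary 2.5 then give

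$$P(x_k+s;\tau,\Delta)\le\Theta(s)-\frac{4\tau}{\Delta}\|s\|^2+\omega\Delta^2\le P(x_k;\tau,\Delta)-\tfrac7{10}\tau\Delta .$$

By (2.7), $\hat P\le P$ and $P(x_k;\tau,\Delta)\le P_k+\delta$. Since $\delta\le\tau\Delta/9$, the test (3.1) is passed.

*Case 2. The step is terminal.* Lemma 2.4 shows that $y_k\in\mathcal Y$. Combined with the estimates above and Lemma 1.1(i), it gives

$$\chi_1(x_k+s,y_k)\le60\tau+8\tau+\omega\Delta+\omega\Delta^2\le100\tau,$$

$$\chi_2(x_k+s,y_k)\le10\tau/\Delta+8\tau/\Delta+\tfrac32\omega\le20\tau/\Delta .$$

Thus (3.2) holds. ∎

This lemma leads us to define the positive, nondecreasing function

$$\Delta_*(\tau)=\sup\big\{\Delta\in(0,\tfrac1{32}]:\ \max\big(\kappa\Delta^2,\Delta\omega(\Delta)\big)\le\tau/10\big\}.$$

**COROLLARY 4.2.** *Let (4.1) and (4.2) hold. Then $\frac12\Delta_*(\tau_k)\le\Delta_k\le\sqrt{\tau_k}$ for all $k$. Moreover, $\tau/\Delta_*(\tau)\to0$ as $\tau\to0$.*

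*Proof.* The upper bound is immediate from the updates. The lower bound holds for $k=0$ and is unaffected by successful iterations. An unsuccessful iteration preserves it, because Lemma 4.1 then implies $\Delta_k\ge\Delta_*(\tau_k)$. A certifying iteration preserves it, because $\Delta_*$ is nondecreasing and $\Delta_*(\tau)\le\sqrt\tau$.

For any fixed $a>0$, the radius $a\tau$ belongs to the set defining $\Delta_*(\tau)$ once $\tau$ is small enough. Hence $\limsup_{\tau\to0}\tau/\Delta_*(\tau)\le1/a$, which proves the last claim. ∎

Our main result follows.

**THEOREM 4.3.** *Let $f$ and $c$ be twice continuously differentiable. Suppose that the iterates of Algorithm 3.1 satisfy (4.1) and (4.2), as they do if they are bounded. Put $F=\phi(x_0)-\phi_{\rm low}+24\kappa$. Then the set $\mathcal C$ of certifying iterations is infinite, and the following hold.*

(i) *Every limit point $(x_*,y_*)$ of $\{(x_k,y_k)\}_{k\in\mathcal C}$ satisfies $\chi_1(x_*,y_*)=\chi_2(x_*,y_*)=0$, and there is such a point if the iterates are bounded. Thus $x_*$ is first-order critical for (ℓ₁-σ), and $y_*$ is a multiplier satisfying (1.2). If the active gradients at $x_*$ are linearly independent, then $\nabla_{xx}\mathcal L(x_*,y_*)$ is positive semidefinite on their null space.*

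(ii) *For every $\epsilon\in(0,1]$, a pair with $\chi_1\le\epsilon$ and $\chi_2\le\epsilon/\Delta_*(\epsilon/200)$ is output within*

$$\frac{1600\,F}{\epsilon\,\Delta_*(\epsilon/200)}=o(\epsilon^{-2})$$

*iterations.*

(iii) *Suppose that (4.2) holds with $\omega(t)=Lt^\nu$, where $L\ge\kappa$ and $0<\nu\le1$. Then for all $\epsilon_1,\epsilon_2\in(0,1]$, a pair with $\chi_1\le\epsilon_1$ and $\chi_2\le\epsilon_2$ is output within*

$$1600\,F\max\Big((2000L)^{\frac1{1+\nu}}\,\epsilon_1^{-\frac{2+\nu}{1+\nu}},\ \ (2000L)^{\frac2\nu}\,\epsilon_2^{-\frac{2+\nu}{\nu}}\Big)$$

*iterations. For $\nu=1$ this is $O\big(\max(\epsilon_1^{-3/2},\epsilon_2^{-3})\big)$.*

*Proof.* We begin by showing that

$$\phi(x_k)-23\kappa\le P_k\le\phi(x_k)\qquad\text{for all }k .\tag{4.4}$$

The upper bound holds because $b\le0$. For the lower bound, evaluate $\Psi(0,y)$ at $y=e/2$. There $\phi(x_k)-\mathcal L(x_k,y)=\frac12\|c(x_k)\|_1\le\kappa/2$ and $-b(y)=m\mu\log4\le22.2$. Also $\|M(0,y)\|\le2N\kappa+13\tau_k/\Delta_k$, so that

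$$r^2\|M(0,y)\|_*+\delta\le2\kappa\Delta_k^2+13\tau_k\Delta_k/N+\delta\le\kappa/5 .$$

Adding these three bounds proves (4.4).

Call a maximal run of iterations with the same $(\tau,\Delta)$ a *cycle*. The first iterate of a cycle has $\phi(x_k)\le\phi(x_0)$. Each successful iteration lowers $P_k$ by at least $\tau\Delta/2$, and any other iteration ends the cycle. By (4.4), the length of the cycle is at most

$$\frac{2(\phi(x_0)-\phi_{\rm low}+23\kappa)}{\tau\Delta}+1\le\frac{2F}{\tau\Delta}.\tag{4.5}$$

Corollary 4.2 allows only finitely many unsuccessful iterations for each value of $\tau$. Hence, for every $j\ge0$, there is a certifying iteration with $\tau_k=2^{-j}$. In particular, $\mathcal C$ is infinite.

Along $\mathcal C$ we have $\tau_k\to0$. Corollary 4.2 then gives $\|s_k\|\le\Delta_k\to0$ and $\tau_k/\Delta_k\to0$. Part (i) follows from (3.2), Lemma 1.1, and the compactness of $\mathcal Y$.

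For (ii), let $k$ be the certifying iteration with $\epsilon/200<\tau_k\le\epsilon/100$. Corollary 4.2 gives $\Delta_k\ge\frac12\Delta_*(\epsilon/200)$, so (3.2) implies the stated bounds on $\chi_1$ and $\chi_2$. The product $\tau\Delta$ is at least halved from each cycle to the next. Summing (4.5) therefore yields

$$k+1\le\frac{4F}{\tau_k\Delta_k}\le\frac{1600\,F}{\epsilon\,\Delta_*(\epsilon/200)},$$

and this is $o(\epsilon^{-2})$ by Corollary 4.2.

Under the assumption of (iii), $\Delta_*(\epsilon/200)\ge\big(\epsilon/(2000L)\big)^{1/(1+\nu)}$. The result follows from (ii) with $\epsilon=\min\big(\epsilon_1,\ (2000L)^{-1/\nu}\epsilon_2^{(1+\nu)/\nu}\big)$. ∎

The iteration bounds involve $n$ and $m$ only through $F$, $\kappa$, and $\omega$. Converting $\chi_1$ to the infinity-norm measure of [10] costs the factor $\sqrt n$ in Lemma 1.1(ii). If $x_*$ in part (i) is feasible, then $\Gamma(x_*,y_*)=0$ is the usual complementarity condition, and $(x_*,y_*)$ is a KKT pair for (NP) that satisfies (1.2).

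For $\nu=1$ and $\epsilon_2=\sqrt{\epsilon_1}$, the bound is $O(\epsilon_1^{-3/2})$. No dimension-independent bound has a smaller exponent. Indeed, the choice $c\equiv1$ gives an unconstrained problem with $\chi_1\ge\|g\|$. Carmon et al. [4] show that, in sufficiently high dimension, every method needs order $\epsilon_1^{-3/2}$ evaluations to achieve $\|g\|\le\epsilon_1$ on some function with a bounded initial optimality gap and a bounded, Lipschitz continuous Hessian.

## 5. Conclusions and future work

Under the smoothness and bounded-iterate assumptions of [10, Theorem 4.3], we have strengthened first-order convergence to second-order convergence, while retaining tractable subproblems and imposing no constraint qualification. With Lipschitz continuous second derivatives, the iteration bound has the same order as for unconstrained minimization.

The method has costs that the method of [10] avoids. It needs the exact Hessians of $f$ and of every $c_i$, it is not monotone in $\phi$, and its subproblems involve nuclear norms instead of being quadratic programs. The constants were chosen for ease of verification, and we make no claim about practical speed or local convergence rates.

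Two questions remain open here. The first is whether the $O(N^2)$ convex problems per iteration can be replaced by a few quadratic programs. The second concerns active gradients that are dependent but have locally constant rank. In that case (1.2) is weaker than the semidefiniteness that other methods attain asymptotically under suitable constraint qualifications [1], and we do not know whether the stronger property can be reached at the rate proved above.
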